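# Learning Green Certificate Auctions Embedding Economic Dispatch: Sample Complexity via Expected Unserved Energy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system operator that auctions green certificates must still serve the load, so it cannot turn away every low bidder. This paper asks how that duty affects the number of samples needed to learn a revenue-maximizing auction. We consider $N$ generators with total certificate headroom $H$, independent types, and bounded marginal values that are linear or regular. The grid is assumed to survive the loss of any one generator's headroom. Let $L(p)$ be the expected unserved energy when each generator independently receives no certificates with probability $p$. On radial grids, and more generally under the transport model, we give a truthful auction whose expected revenue loss with $m$ samples per generator is $O(K_m)$, where

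$$K_m=\frac1{\sqrt m}\Big(H+\int_{1/m}^1 L(p)\,p^{-5/2}\,dp\Big).$$

If the certificate supply is at least $H/2$, this is minimax optimal on every such grid up to a factor $O(\log N)$. For the single-bus pool it is optimal up to a constant: a loss of $\epsilon H$ takes $\Theta(1/(\gamma\epsilon^2))$ samples, where $\gamma\le1$ is the reserve as a fraction of $H$. The law fails on meshed DC grids. We exhibit one that never sheds load and still requires $\Omega(N/\epsilon^2)$ samples.

## CCS CONCEPTS

• **Theory of computation** → *Algorithmic mechanism design*; *Sample complexity and generalization bounds*.

## KEYWORDS

Green Certificate, Auction Design, Economic Dispatch, Sample Complexity, Reserve Margin

## 1 INTRODUCTION

Decarbonizing the grid is expensive, and selling the right to generate is one way to pay for it. Wang and Wu [1] propose such a market. The system operator auctions divisible green certificates, and each generator's holding limits its output in the subsequent economic dispatch (ED). Because the operator does not know the value distributions, it learns them from samples. The bound in [1] is $O(N^2\epsilon^{-3}\log(1/\delta))$ samples, and its order is the same for a system with ample reserve as for one on the verge of shedding load.

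We ask whether the dispatch makes the auction harder to learn and, if so, which feature of the power system decides how much harder.

An ordinary seller refuses all bidders with negative virtual values and need not know how negative those values are. An operator that can withhold only a fraction $\gamma$ of the certificates must choose whom to refuse. That choice depends on lower tails of probability about $\gamma$, and estimating such a probability to relative accuracy $\epsilon$ takes about $1/(\gamma\epsilon^2)$ samples. We show that this intuition is exact for the pool. On radial grids, the role of $\gamma$ passes to a standard reliability curve.

### 1.1 Related Works

Two lines of research are relevant. One concerns learning auctions from samples, and the other concerns the structure of dispatch.

Cole and Roughgarden [4] initiate the sample complexity analysis of Myerson's auction [2]. Auctions built from empirical distributions are studied in [5–7, 9]. Guo *et al.* [8] settle the worst case over matroid constraints up to logarithmic factors. The closest work is by Chen *et al.* [10], who treat linear values in $[0,1]$ and no seller cost. With $N$ bidders, at most $k$ units sold and additive loss $\epsilon$, they obtain $\tilde\Theta(Nk/\epsilon^2)$ samples for downward-closed constraints and $\tilde\Theta(Nk^2/\epsilon^2)$ for the worst general constraint. For $k=\Theta(N)$ and loss $\epsilon N$, these become $\tilde\Theta(1/\epsilon^2)$ and $\tilde\Theta(N/\epsilon^2)$. The duty to serve load is not downward-closed, so only the larger bound applies to it. We locate each radial grid within this gap of order $N$, while allowing dispatch costs and nonlinear valuations.

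We borrow three ideas from this literature. The comparison of empirical and true revenue curves follows [6, 10]. Hard instances that place a rare virtual value on either side of a tie come from [4, 8]. The bundling of bidders, which drives our meshed example, is among the constraints considered in [10].

On the dispatch side, the polymatroid structure of network flows is classical [11, 12], and Karaca *et al.* [13] use supermodularity to study electricity auctions. Expected unserved energy under independent outages is a textbook reliability index [14]. To our knowledge, it has not been connected to the learning of auctions.

### 1.2 Our Contributions

Two difficulties arise. Virtual values are unbounded below, and the dispatch makes the very negative ones matter. In addition, the virtual demand of [1] need not be concave in quantity, so the auction need not clear at a single price. We handle both by bounding the regret through the *withholding price*, which is what the rest of the system loses when one generator is denied one more certificate.

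Under Assumptions A1–A3 of Section 2, our contributions are as follows:

(1) *Reliability Law*: Under the transport model, the minimax regret is $O(K_m)$. It is $\Omega(K_m/\log 2N)$ when the supply is at least $H/2$. Both bounds hold for each individual grid.

(2) *Reserve Margin*: For the pool with supply at least $H/2$, the sample complexity is $\Theta(1/(\gamma\epsilon^2))$. With a fixed percentage of reserve, this saves a factor of order $N$ over the applicable bound in [10].

(3) *Meshed Networks*: If load is never shed and certificate shadow prices are at most $\Lambda$, where $\Lambda\ge1$, then $O(\Lambda/\epsilon^2)$ samples suffice. Some DC grids require this many, with $\Lambda$ as large as $N/2$.

Section 2 states the model and Section 3 presents the auction. Section 4 proves the reliability law, and Section 5 treats meshed networks. Section 6 works out examples and Section 7 concludes. Longer proofs are in the appendices.

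## 2 AUCTION FORMULATION

The grid consists of buses with total load $d$ and lines with flow limits. Generator $i$ has a public marginal cost $\alpha_i\in[0,1]$, capacity $B_i$ without certificates, and physical capacity $G_i$. Its *headroom* is $h_i=G_i-B_i$. The $N$ generators with $h_i>0$ bid, and plants without headroom may also be present. Let $H=\sum_i h_i$. For a vector $x$ and a set $S$, write $x(S)=\sum_{i\in S}x_i$.

We describe an allocation by the *withheld* amounts $w_i\in[0,h_i]$, so that generator $i$ receives $h_i-w_i$ certificates. The ED cost is

$$\text{(P1)}\qquad c(w)=\min\Big\{\sum_i\alpha_ig_i:\ 0\le g_i\le G_i-w_i,\ \ g\text{ serves all loads within the line limits}\Big\}.$$

In the *transport model*, flows obey only conservation and the limits. This covers the single-bus pool of [1] and the DC model on every radial grid. The general *DC model* adds Kirchhoff's voltage law. With a supply of $Q$ certificates, $w$ is *feasible* if (P1) is feasible and $\sum_iw_i\ge H-Q$.

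We index a generator's certificates by *layers* $y\in[0,h_i]$, counted from the top, so it receives the layers $y\ge w_i$. With type $v_i\in[0,1]$, its valuation is $\int_{w_i}^{h_i}r_i(y,v_i)\,dy$. Types are independent, and their distributions $F_i$ are unknown. We assume:

- **A1**: Each $r_i$ is known, continuous, valued in $[0,1]$, and non-decreasing in $v$.
- **A2**: Each generator is of one of two kinds.
  - *Regular*: $r_i$ is continuously differentiable, and $F_i$ consists of a positive density $f_i$ on some $[v_0,1)$ and possibly an atom at 1. The virtual value $\varphi_i=r_i-\frac{1-F_i}{f_i}\,\partial_vr_i$, with $\varphi_i(y,1)=r_i(y,1)$, is non-decreasing in $v$.
  - *Linear*: $r_i(y,v)=v$ and $F_i$ is arbitrary. Here $\varphi_i$ is Myerson's ironed virtual value.
- **A3**: A feasible $w$ exists. Also, (P1) is feasible whenever one generator receives no certificates and all others receive their full headroom.

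**Remark:** The assumptions of [1] imply the monotonicity of $\varphi_i$ required in the regular case. The second part of A3 is an $N-1$ criterion. Certificates that a generator must receive in every feasible dispatch can be counted in its $B_i$.

Since costs are public, the change in a generator's ED profit can be netted into its payment, as in [1]. *Revenue* means net payments minus $c(w)$. Taking all $\alpha_i=0$ removes the cost term. Let OPT be the largest expected revenue of a Bayesian incentive compatible (BIC) and interim individually rational (IR) mechanism.

Define the *virtual discount* $Z_i=1-\varphi_i\ge0$, which is non-increasing in $v$ and is set to $\infty$ below the support. The total virtual demand net of dispatch cost is

$$J(w;Z)=\sum_i\int_{w_i}^{h_i}\big(1-Z_i(y,v_i)\big)\,dy-c(w).$$

We use two standard facts from optimal auction theory [2, 3].

- **F1**: A BIC and interim IR mechanism with allocation $w$ earns at most $\mathbf E\,J(w;Z)$. For regular generators, $\mathrm{OPT}=\mathbf E\max_wJ(w;Z)$.
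- **F2**: Fix a generator and a layer, and drop them from the notation. For $z\ge0$ and $t\in[0,1]$, let $\Pi(z,t)=\Pr(v\ge t)\,(z-1+r(t))$, and let $\Pi(z,\infty)=0$. This is the profit of posting the price $r(t)$ at seller cost $1-z$. Then $\Pi(z):=\sup_t\Pi(z,t)=\mathbf E(z-Z)^+$. For a regular generator, $\Pi(z,\cdot)$ is unimodal.

Taking $t=0$ in F2 gives $\mathbf E\min\{Z,z\}\le1$, and hence $\Pr(Z>z)\le1/z$. The sets $\{v:Z_i(y,v)>z\}$ are lower intervals, so they are nested as $y$ varies. Therefore

$$\Pr\big(\sup\nolimits_yZ_i(y,v_i)>z\big)\le1/z.\tag{1}$$

A *learner* sees $m$ independent samples of each type. It outputs an auction that is dominant-strategy truthful and ex post IR on $[0,1]^N$. Its *regret* is OPT minus its expected revenue, averaged over the samples. For a given grid and supply, $\mathrm{Reg}_m$ denotes the minimax regret, with the worst case taken over costs, valuations and distributions satisfying A1–A2.

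The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and

$$\psi(z)=\min\{1,\sqrt{z/m}\}.$$

## 3 SAMPLE-BASED AUCTION DESIGN

The auction maximizes an empirical version of $J$. Let $\hat\Pi(z,t)$ be $\Pi(z,t)$ computed under the empirical distribution, and let $\hat\Pi(z)=\max_t\hat\Pi(z,t)$.

**Algorithm 1** Empirical Virtual Demand Auction

1. For each generator, layer and $z\ge0$, let $\hat t(z)$ be the smallest maximizer of $\hat\Pi(z,\cdot)$ among the samples and $\infty$.
2. Set $\hat Z_i(y,v)=\min\big\{m,\ \inf\{z\ge0:\hat t(z)\le v\}\big\}$.
3. Given the bids, choose the lexicographically smallest feasible maximizer $w$ of $J(w;\hat Z)$.
4. Charge generator $i$ the amount $\int_{w_i}^{h_i}r_i(y,t_i(y))\,dy$, where $t_i(y)$ is its lowest bid that wins layer $y$, given the other bids.

The function $\hat Z_i(y,\cdot)$ is non-increasing. It is constant on each of the *cells* into which the samples divide $[0,1]$, where each sample belongs to the cell on its right. With linear valuations, Step 3 is a linear program. We make no claim about running time in general.

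**Theorem 1** Algorithm 1 is dominant-strategy truthful and ex post IR.

*Proof:* Let $w$ and $w'$ be chosen at bids $v_i<v_i'$, with the other bids fixed. Raising the bid adds to the objective a non-increasing function of $w_i$. If $w_i'>w_i$, then both vectors maximize both objectives, which contradicts the tie-breaking rule. Hence $w_i$ is non-increasing in $v_i$.

A generator of type $v$ obtains the integral of $r_i(y,v)-r_i(y,t_i(y))$ over the layers it wins. This integrand is non-negative on the layers won by bidding $v$ and non-positive on the others. ■

We first analyze a single layer. For one generator, let $\widehat\Pr$ be the empirical probability and define

$$D(u)=\sup\Big\{\big|\Pr(v<t)-\widehat\Pr(v<t)\big|:\ \min\{\Pr(v<t),\widehat\Pr(v<t)\}\le u\Big\},$$

$$\omega(z)=\int_0^{\min\{z,m\}}\Big(D(1/s)+\frac1m\Big)\,ds.$$

The function $\omega$ is concave and non-decreasing. It depends only on this generator's samples and is the same for all its layers.

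**Lemma 1** We have $\mathbf E\,\omega(z)\lesssim\psi(z)$. Fix the samples, a layer, and a non-empty upper set $U$ of types, and let $\zeta=\max_U\hat Z$. Then:

(i) $\mathbf E[(Z-\hat Z)\mathbf 1_U]\ge-2\omega(\zeta)$.

(ii) If $U=[t,1]$ is the set of bids that win the layer in Algorithm 1, then $r(t)\Pr(U)\ge\mathbf E[(1-\hat Z)\mathbf 1_U]-3\omega(\zeta)$.

The proof is in Appendix A. The estimation error thus depends on the largest discount that is actually served. To control that discount, put $Z^\tau=(1-\tau)Z+\tau\hat Z$ for $\tau\in[0,1]$. The value of the rest of the system is

$$V_i^\tau(y)=\max\Big\{\sum_{j\ne i}\int_{w_j}^{h_j}\big(1-Z_j^\tau(x,v_j)\big)dx-c(w):\ w\text{ feasible},\ w_i=y\Big\}.$$

**Definition 1 (Withholding Price)** A withholding price for generator $i$ is a non-decreasing function $\pi_i\ge0$ on $[0,h_i)$, determined by the bids and samples of the other generators, with the following property. Almost surely, for every $\tau$ and all $y<y'\le h_i$ with $V_i^\tau(y)>-\infty$,

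$$V_i^\tau(y')\ge V_i^\tau(y)-\int_y^{y'}\pi_i.$$

**Lemma 2** In either network model, if $\pi_1,\dots,\pi_N$ are bounded withholding prices (the bound may be random), then the regret of Algorithm 1 is

$$\lesssim\ \sum_i\int_0^{h_i}\mathbf E\,\psi\big(1+\pi_i(y)\big)\,dy.$$

The proof is in Appendix B. It does not require the virtual demand to be concave.

## 4 SAMPLE COMPLEXITY ANALYSIS

This section uses the transport model. Let $\ell(S)$ be the least unserved load when the generators in $S$ receive no certificates and all others receive their full headroom. Let $S_p$ contain each bidder independently with probability $p$. Define

$$L(p)=\mathbf E\,\ell(S_p),\qquad K_m=\frac1{\sqrt m}\Big(H+\int_{1/m}^1L(p)\,p^{-5/2}\,dp\Big).$$

Thus $L(p)$ is the expected unserved energy when headroom suffers forced outages at rate $p$. It involves no values, distributions or costs.

**Lemma 3** The function $W(S)=h(S)-\ell(S)$ is non-decreasing and submodular, with $W(\emptyset)=0$ and $W(\{i\})=h_i$. The vectors $w$ for which (P1) is feasible form the polymatroid $\{w\ge0:\ w(S)\le W(S)\text{ for all }S\}$. On this set, $|c(w)-c(w')|\le\|w-w'\|_1$.

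Appendix C gives the proof. Differentiating the polynomial $L$ yields

$$L'(p)=\sum_i\mathbf E\big[\ell(S_p\cup\{i\})-\ell(S_p\setminus\{i\})\big].\tag{2}$$

Similarly, $L''$ is a sum of expected second differences of $\ell$, which are non-negative by Lemma 3. Hence $L$ is convex, $L(0)=L'(0)=0$, and $L'\le H$. In particular,

$$L(p)/p\le L'(p)\le L(2p)/p\qquad(0<p\le1/2).\tag{3}$$

**Theorem 2** Under A1–A3 and the transport model, the regret of Algorithm 1 is $\lesssim K_m$ for every supply $Q$.

The proof is in Appendix D. Its main step shows that a withholding price is high only if the generators with very large discounts would cause a shortage when refused together. By (1), such generators are rare, and they behave like independent outages.

The converse shows that every bend of $L$ creates a hard learning problem.

**Lemma 4** Under A3 and the transport model:

(i) For $0<s\le1/2$, we have $\mathrm{Reg}_m\gtrsim\psi(1/s)\,\big(L'(s)-L'(3s/5)\big)$.

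(ii) If $Q\ge H/2$, then $\mathrm{Reg}_m\gtrsim\big(H-6L'(1/2)\big)/\sqrt m$.

Both bounds hold already with equal costs and generators that are both linear and regular.

The proof is in Appendix E.

**Theorem 3** For every grid satisfying A3 under the transport model, and every $Q\ge H/2$,

$$\frac{K_m}{\log 2N}\ \lesssim\ \mathrm{Reg}_m\ \lesssim\ K_m.$$

*Proof:* The upper bound is Theorem 2. For the lower bound, let $I=\int_0^{1/2}L''(s)\,\psi(1/s)\,ds$. In the definition of $K_m$, use $L(p)\le pH$ for $p\ge1/2$ and $L(p)\le p\int_0^pL''$ for $p<1/2$. Exchanging the integrals gives $K_m\le2H/\sqrt m+2I$. Since $L'(1/2)/\sqrt m\le I$, Lemma 4(ii) yields $K_m\lesssim\mathrm{Reg}_m+I$.

By Lemma 4(i), each interval $(3s/5,s]$ with $s\le1/2$ contributes $\lesssim\mathrm{Reg}_m$ to $I$. Put $s_0=1/(2N)$. Then $O(\log2N)$ such intervals cover $(3s_0/5,1/2]$.

For the remaining range, note that $L''(s)$ is a non-negative combination of terms $s^a(1-s)^{N-2-a}$. Thus $L''(s)\le2L''(s')$ whenever $s\le s'\le s_0$. Also, $\int_0^{s_0}\psi(1/s)\,ds\le2s_0\psi(1/s_0)$. Hence $(0,3s_0/5]$ contributes at most

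$$10\,\psi(1/s_0)\big(L'(s_0)-L'(3s_0/5)\big)\lesssim\mathrm{Reg}_m.\qquad■$$

**Remark:** The condition $Q\ge H/2$ is automatic when serving the load needs at least half of the headroom.

For the pool, the logarithm disappears. Let $R=\sum_iG_i-d$ be the reserve, counting all plants, and let $\gamma=\min\{1,R/H\}$.

**Theorem 4** For a single bus satisfying A3, with arbitrary headrooms and $Q\ge H/2$,

$$\mathrm{Reg}_m\asymp H\min\{1,(\gamma m)^{-1/2}\}.$$

Hence, for $\epsilon$ below an absolute constant, $\Theta(1/(\gamma\epsilon^2))$ samples per generator are necessary and sufficient for regret $\epsilon H$.

*Proof:* Here $\ell(S)=(h(S)-R)^+$, and A3 says that $h_i\le R$. If $h(S)\ge R$, then

$$h(S)^2-\sum_{i\in S}h_i^2\ \ge\ h(S)\,(h(S)-R)\ \ge\ R\,\ell(S).$$

The outer inequality is trivial when $h(S)<R$. Taking expectations gives $L(p)\le p^2H/\gamma$. Together with $L(p)\le pH$, this yields $K_m\lesssim H\psi(1/\gamma)$. By (3), it also yields $L'(s)\le4sH/\gamma$ for $s\le1/2$.

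Suppose $\gamma\le1/4$. Jensen's inequality gives $L(2\gamma)\ge\gamma H$, so $L'(2\gamma)\ge H/2$, whereas $L'(\gamma/16)\le H/4$. Seven intervals of the form $(3s/5,s]$ cover $[\gamma/16,2\gamma]$. Lemma 4(i) on one of them gives $\mathrm{Reg}_m\gtrsim H\psi(1/\gamma)$.

Suppose $\gamma>1/4$. Then $L'(1/200)\le H/12$. Lemma 4(i) on ten intervals covering $[1/200,1/2]$ gives $L'(1/2)-H/12\lesssim\sqrt m\,\mathrm{Reg}_m$. Adding six times this inequality to Lemma 4(ii) gives $H\lesssim\sqrt m\,\mathrm{Reg}_m$. ■

**Remark:** To obtain confidence $1-\delta$ under the transport model, run Algorithm 1 on $O(\log(1/\delta))$ independent batches and keep the best auction on $O(\epsilon^{-2}\log(1/\delta))$ fresh profiles. By Markov's inequality, some batch has loss $O(\epsilon H)$. Revenues lie in an interval of length $2H$, so Hoeffding's inequality validates the selection.

## 5 EXTENSION TO MESHED NETWORKS

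Under Kirchhoff's voltage law, one generator's counterflow can be needed to admit power from a much larger plant. Reliability then no longer determines the sample complexity.

**Theorem 5** (i) Assume A1–A3 in either network model. Suppose (P1) is feasible for all $0\le w\le h$, and raising any one $w_i$ by $x$ raises $c$ by at most $\Lambda x$, where $\Lambda\ge1$. Then the regret of Algorithm 1 is $\lesssim H\psi(\Lambda)$.

(ii) Let $n$ divide $N$. There is a DC grid with equal reactances, $h_i=1$, $Q=N$ and fixed costs that satisfies the hypotheses of (i) with $\Lambda=(n+1)/2$, on which every learner has worst-case regret $\gtrsim N\psi(n)$.

Part (i) follows from Lemma 2, because $\pi_i\equiv\Lambda$ is a withholding price. Part (ii) is proved in Appendix F. With $n=N$, it gives a grid that has $L\equiv0$ and requires $\Omega(N/\epsilon^2)$ samples.

## 6 CASE STUDIES

The following examples are analytical. All have $N$ bidders with unit headroom, $Q\ge N/2$, and a target regret of $\epsilon N$ for small $\epsilon$.

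Consider two buses joined by a line of limit $k$, where $1\le k\le N/8$. The first bus holds $N/2$ bidders with $B_i=0$ and a load of $N/2$. The second holds the other bidders, a non-bidding plant of capacity $N$, and no load.

The system-wide reserve exceeds $H$. However, $L$ coincides with the curve of a pool with $N/2$ units and reserve $k$. Theorem 2 and Lemma 4(i) depend on the grid only through $L$ and $H$. The proof of Theorem 4 therefore gives $\Theta(N/(k\epsilon^2))$ samples. The data requirement is set by the load pocket and is inversely proportional to the line limit.

| System | Samples per generator |
|---|---|
| Pool with reserve $0.15N\ge1$ | $\Theta(1/\epsilon^2)$ |
| Pool with one spare unit | $\Theta(N/\epsilon^2)$ |
| Two buses with line limit $k$ | $\Theta(N/(k\epsilon^2))$ |
| Grid of Theorem 5 with $n=N$, DC model | $\Theta(N/\epsilon^2)$ |
| The same grid, transport model | $O(1/\epsilon^2)$ |

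## 7 CONCLUSION

Embedding the dispatch changes how much data a green certificate auction needs. Under our assumptions and with supply at least $H/2$, the expected unserved energy determines the minimax regret on each radial grid up to a logarithmic factor. For the pool, the reserve margin determines it up to a constant. On meshed grids, shadow prices can make learning hard even when load is never at risk.

Several questions remain. We do not know whether the logarithm in Theorem 3 can be removed. We do not give a matching lower bound for $Q<H/2$, and we do not cover generators that are both nonlinear and irregular. A characterization for each individual meshed grid is also open.

## A PROOF FOR LEMMA 1

**The mean of $\omega$.** Represent the samples as quantiles of uniform variables with empirical distribution function $\hat U$. Let $M(a)=\sup_{s\le\min\{a,1\}}|\hat U(s)-s|$. Doob's inequality for the martingale $(\hat U(s)-s)/(1-s)$ gives $\mathbf EM(a)^2\le8a/m$ for $a\le1/2$. By symmetry, $\mathbf EM(a)^2\le16a/m$ for all $a$.

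Let $u\ge1/m$ and $\xi=\sup\{s\le1:\hat U(s)\le u\}$. Then $D(u)\le M(\max\{u,\xi\})$. The Chernoff bound gives $\Pr(\xi>2^ju)\le e^{-2^j/8}$ for $j\ge1$. By Cauchy–Schwarz,

$$\mathbf ED(u)\le\mathbf EM(2u)+\sum_{j\ge1}\sqrt{16\cdot2^{j+1}u/m}\;e^{-2^j/16}\lesssim\sqrt{u/m}.$$

Integrating with $u=1/s$ proves $\mathbf E\,\omega(z)\lesssim\psi(z)$.

**Three estimates.** Fix the samples and $z\le m$. Since $D$ is non-decreasing, $zD(1/z)\le\omega(z)$. Below, empirical maximizers are taken among the samples and $\infty$.

Any maximizer $t$ of $\hat\Pi(z,\cdot)$ satisfies $z\,\widehat\Pr(v\ge t)\ge\hat\Pi(z)\ge z-1$, so

$$\widehat\Pr(v<t)\le1/z.\tag{4}$$

If $t$ is finite, then also $0\le z-1+r(t)\le z$. Therefore

$$\Pi(z,t)\ge\hat\Pi(z)-\omega(z)\quad\text{for every such maximizer }t.\tag{5}$$

Likewise, the supremum defining $\Pi(z)$ may be restricted to $t$ with $\Pi(z,t)\ge(z-1)^+$. These satisfy $\Pr(v<t)\le1/z$. Hence

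$$\Pi(z)\le\hat\Pi(z)+\omega(z).\tag{6}$$

The function $\hat\Pi$ is an upper envelope of lines with distinct slopes. So $\hat t$ is non-increasing and right-continuous, and $\hat\Pi(z)=\int_0^z\widehat\Pr(v\ge\hat t(s))\,ds$. For $s<m$, we have $\{\hat Z\le s\}=[\hat t(s),1]$. Thus

$$\Pi^\circ(z):=\mathbf E(z-\hat Z)^+=\int_0^z\Pr(v\ge\hat t(s))\,ds,$$

and (4) gives

$$|\Pi^\circ(z)-\hat\Pi(z)|\le\int_0^zD(1/s)\,ds\le\omega(z).\tag{7}$$

**Part (i).** We have $\hat Z\le\zeta$ on $U$ and $\hat Z\ge\zeta$ outside $U$. Hence $\mathbf E[(\zeta-\hat Z)\mathbf 1_U]=\Pi^\circ(\zeta)$. By F2, $\mathbf E[(\zeta-Z)\mathbf 1_U]\le\Pi(\zeta)$. Subtract, and apply (6) and (7).

**Part (ii).** We have $r(t)\Pr(U)-\mathbf E[(1-\hat Z)\mathbf 1_U]=\Pi(\zeta,t)-\Pi^\circ(\zeta)$. By (7), it suffices to prove $\Pi(\zeta,t)\ge\hat\Pi(\zeta)-2\omega(\zeta)$.

Let $t_-\le t_+$ be the smallest and largest maximizers of $\hat\Pi(\zeta,\cdot)$. Since $\{\hat Z<\zeta\}=[t_+,1]\subseteq U$, we have $t\le t_+$. There are three cases.

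1) If $\zeta=m$, then $\Pi(m,t)\ge(m-1)\Pr(v\ge t_+)\ge\Pi(m,t_+)-1$. Apply (5) and $\omega(m)\ge1$.

2) If $\zeta<m$ and the generator is regular, then $U\subseteq\{\hat Z\le\zeta\}=[t_-,1]$, so $t_-\le t\le t_+$. Unimodality gives $\Pi(\zeta,t)\ge\min\{\Pi(\zeta,t_-),\Pi(\zeta,t_+)\}$. Apply (5).

3) If $\zeta<m$ and the generator is linear, then $\hat Z$ is the same for all layers, and the allocation depends on the bid only through $\hat Z$. Hence $U=\{\hat Z\le\zeta\}$ and $t=t_-$. Apply (5). ■

## B PROOF FOR LEMMA 2

Fix the samples. Let $w^\tau$ be the lexicographically smallest maximizer of $J(w;Z^\tau)$. For $\tau<1$, restrict each type to the upper set on which its $Z_i$ is bounded, which has probability one by (1). As in Theorem 1, $w_i^\tau$ is non-increasing in $v_i$.

Given the other bids, the set $U_y=\{v_i:w_i^\tau\le y\}$ is therefore an upper set. Let $\zeta_i^\tau(y)=\max_{U_y}\hat Z_i(y,\cdot)$, or 0 if $U_y$ is empty. Define

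$$\mathrm{Err}(\tau)=\sum_i\mathbf E_{v_{-i}}\int_0^{h_i}\omega_i\big(\zeta_i^\tau(y)\big)\,dy,\qquad\Gamma(\tau)=\mathbf E_v\max_wJ(w;Z^\tau).$$

**Step 1: reduction to Err.** For fixed bids, $\max_wJ(w;Z^\tau)$ is convex and Lipschitz in $\tau$. Its derivative is $\sum_i\int_{w_i^\tau}^{h_i}(Z_i-\hat Z_i)\,dy$ almost everywhere. This is integrable because $\mathbf EZ_i\le1$ and $\hat Z_i\le m$. Applying Lemma 1(i) to each layer gives

$$\Gamma(1)\ge\Gamma(0)-2\int_0^1\mathrm{Err}(\tau)\,d\tau.$$

By F1, $\mathrm{OPT}\le\Gamma(0)$. By Lemma 1(ii), Algorithm 1 earns at least $\Gamma(1)-3\,\mathrm{Err}(1)$. Its loss is thus at most

$$3\,\mathrm{Err}(1)+2\int_0^1\mathrm{Err}(\tau)\,d\tau.\tag{8}$$

**Step 2: prices dominate the served discounts.** Fix $i$, the other bids and $\tau>0$. Write $\zeta=\zeta_i^\tau$ and $\eta=(1+\pi_i)/\tau$. If type $v$ is assigned $w_i^\tau=x$, then optimality and Definition 1 give

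$$\int_x^yZ_i^\tau(s,v)\,ds\le\int_x^y(1+\pi_i)\qquad\text{for all }y\ge x.$$

Since $Z_i^\tau\ge\tau\hat Z_i$, it follows that $\int_x^y\hat Z_i(s,v)\,ds\le\int_x^y\eta$.

List the cells that contain admissible types as $C_0<\dots<C_K$. Put $y_k=\inf_{C_k}w_i^\tau$ and $y_{-1}=h_i$, so that $y_{-1}\ge y_0\ge\dots\ge y_K$. For $y\in(y_k,y_{k-1})$, the lowest cell meeting $U_y$ is $C_k$. Hence $\zeta(y)$ is the value of $\hat Z_i(y,\cdot)$ on $C_k$.

Choosing $v\in C_k$ with $x\downarrow y_k$ gives $\int_{y_k}^y(\zeta-\eta)\le0$ for $y\in[y_k,y_{k-1}]$. Below $y_K$, we have $\zeta=0$. Concatenating these intervals yields

$$\int_0^y(\zeta-\eta)\le0\qquad\text{for all }y\in[0,h_i].\tag{9}$$

**Step 3: concavity.** With $\omega_i'$ the right derivative, $\omega_i(\zeta)\le\omega_i(\eta)+\omega_i'(\eta)(\zeta-\eta)$. The weight $\omega_i'(\eta(y))$ is non-negative and non-increasing in $y$, because $\eta$ is non-decreasing. By (9) and integration by parts, the last term has a non-positive integral. Therefore $\int\omega_i(\zeta)\le\int\omega_i(\eta)$.

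Now average over the samples. The function $\omega_i$ is independent of $\pi_i$, and $\psi(z/\tau)\le\tau^{-1/2}\psi(z)$. Lemma 1 gives

$$\mathbf E\,\mathrm{Err}(\tau)\lesssim\tau^{-1/2}\sum_i\int_0^{h_i}\mathbf E\,\psi(1+\pi_i(y))\,dy.$$

Substituting into (8) completes the proof. ■

## C PROOF FOR LEMMA 3

We identify a set $X$ of buses with the generators located there. Let $\mathrm{res}(X)$ be their physical capacity, plus the limits of the lines joining $X$ to its complement, minus the load in $X$. This function is submodular.

By the max-flow min-cut theorem, the unserved load under $w$ is $\max_X[w(X)-\mathrm{res}(X)]$. Thus (P1) is feasible exactly when $w(X)\le\mathrm{res}(X)$ for all $X$, and

$$W(S)=\min_X\big[\mathrm{res}(X)+h(S\setminus X)\big].$$

The bracket is non-decreasing in $S$ and jointly submodular in $(S,X)$. Hence $W$ is non-decreasing and submodular. A3 gives $W(\emptyset)=0$ and $W(\{i\})=h_i$.

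If $0\le w\le h$ and (P1) is feasible, then $w(S)\le\mathrm{res}(X)+h(S\setminus X)$ for all $S$ and $X$, so $w(S)\le W(S)$. Conversely, the polymatroid inequalities imply $w_i\le h_i$ and $w(X)\le W(X)\le\mathrm{res}(X)$.

Let $M_a(w)$ be the largest load that the generators with $\alpha_j\le a$ can serve. Every dispatch costs at least $\int_0^1(d-M_a(w))\,da$. Augmenting the flow in merit order attains all the $M_a$ simultaneously, so this integral equals $c(w)$. By the min-cut formula, each $M_a$ is 1-Lipschitz in $\|\cdot\|_1$, and hence so is $c$. ■

## D PROOF FOR THEOREM 2

**Step 1: large discounts are rare.** Let $\Lambda_j=\sup_y\max\{Z_j(y,v_j),\hat Z_j(y,v_j)\}$. These variables are independent and almost surely finite.

If $\hat Z_j(y,v_j)>z$ for some $y$, then $z<m$ and $v_j<\hat t(z)$ for that layer. By (4), at most $m/z$ samples are then less than or equal to $v_j$. By exchangeability of the bid and the samples, this has probability at most $(m/z+1)/(m+1)\le2/z$. Together with (1),

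$$\Pr(\Lambda_j>z)\le3/z.\tag{10}$$

**Step 2: an exchange.** Fix $i$. Let $A_z=\{j\ne i:\Lambda_j>z\}$ and $\mu(z)=W(A_z\cup\{i\})-W(A_z)$. We claim that

$$V_i^\tau(y')\ge V_i^\tau(y)-(z+2)(y'-y)\qquad\text{for }y<y'\le\mu(z).\tag{11}$$

Let $w$ attain $V_i^\tau(y)$. Let $x$ equal $w$ on $A_z$, equal $y'$ at $i$, and vanish elsewhere. For $S\not\ni i$, we have $x(S)\le w(S)\le W(S)$. For $S\ni i$, submodularity gives

$$x(S)\le W(S\cap A_z)+\mu(z)\le W\big((S\cap A_z)\cup\{i\}\big)\le W(S).$$

So $x$ lies in the polymatroid.

Let $b$ be $w$ with its $i$-th coordinate raised to $y'$. Extend $x$ to a maximal vector $w'\le b$ of the polymatroid. All maximal vectors below $b$ have the same sum [11], and $w\le b$. Hence $\sum_jw_j'\ge\sum_jw_j$, and $w'$ respects the supply constraint.

Passing from $w$ to $w'$ gives at most $y'-y$ extra certificates to other generators, and all of them have $\Lambda_j\le z$. Their virtual demand falls by at most $z(y'-y)$. By Lemma 3, the cost rises by at most $2(y'-y)$. This proves (11).

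**Step 3: the price.** The function $\mu$ is a non-decreasing, right-continuous step function, and it equals $h_i$ for large $z$ by Lemma 3. For $y<h_i$, set $z_i(y)=\min\{z\ge0:\mu(z)>y\}$. Applying (11) on each step of $z_i$ shows that $\pi_i=2+z_i$ is a withholding price.

The layers with $z_i(y)>z$ have total length

$$h_i-\mu(z)=\ell(A_z\cup\{i\})-\ell(A_z).$$

By supermodularity of $\ell$, this quantity increases with the set $A_z$. By (10), $A_z$ is stochastically contained in $S_p\setminus\{i\}$ for $p=\min\{1,3/z\}$. Summing over $i$ and using (2),

$$\sum_i\int_0^{h_i}\Pr(z_i(y)>z)\,dy\le L'(\min\{1,3/z\}).$$

Since $\psi$ is subadditive, Lemma 2 bounds the regret by a constant times

$$H\psi(3)+\int_0^m\frac{L'(\min\{1,3/z\})}{2\sqrt{zm}}\,dz.$$

The first term and the range $z\le6$ contribute $O(H/\sqrt m)$. For $z>6$, substitute $p=3/z$ and apply (3). That range contributes $\lesssim m^{-1/2}\int_{1/m}^1L(p)\,p^{-5/2}\,dp$. ■

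## E PROOF FOR LEMMA 4

We first give a reduction that holds in either network model. Take $p\le0.9$ and $1\le z\le1/p$. Let $\theta=\theta_0\psi(1/p)$, where $\theta_0\le1/20$ is a small absolute constant.

Define random discounts, constant across layers, as follows. Draw $S=S_p$. Give each $i\in S$ a fair sign $\sigma_i$, and independently *reveal* it with probability $1/10$. Put $Z_i=z(1+\sigma_i\theta)$ for $i\in S$ and $Z_i=0$ otherwise. Let $\bar Z$ agree with $Z$, except that $\bar Z_i=z$ for unrevealed $i\in S$.

**Lemma 5** For every learner, there are generators, both linear and regular, on which its regret is at least

$$\mathbf E\big[\max_wJ(w;Z)-\max_wJ(w;\bar Z)\big].$$

*Proof:* For $\sigma=\pm1$, put $z_\sigma=z(1+\sigma\theta)$. Define $F^\sigma$ on $[1-pz,1]$ by

$$\Pr(v\ge t)=\frac{z_\sigma-pz}{z_\sigma-1+t}.$$

Call $v$ *low* if $v<1$. This has probability $p/(1+\sigma\theta)$. The virtual discount is $z_\sigma$ on low types and 0 on the atom at 1, so $F^\sigma$ is regular.

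We have $z_\sigma-1+t\ge z_\sigma-pz\ge z/20$. Hence the two densities have ratio $1+O(\theta)$, and the two atoms have ratio $1+O(p\theta)$. The $\chi^2$-divergence between $F^+$ and $F^-$ is therefore $O(p\theta^2)$.

Consider the data formed by $m$ samples and one bid conditioned to be low. Its laws under the two signs are within total variation $O(\theta\sqrt{mp}+\theta)\le1/10$, for small $\theta_0$. They can thus be written as $0.9\,\nu+0.1\,\nu_\sigma$, with $\nu$ independent of $\sigma$.

Draw the signs independently with $\Pr(\sigma_i=\pm1)=(1\pm\theta)/2$. Each generator is then low with probability $p$, and its sign is fair given that it is low. Reveal the sign exactly when its data come from $\nu_\sigma$.

Given all samples, bids and revealed signs, the conditional mean of $Z$ is $\bar Z$. Since $J$ is affine in $Z$, F1 shows that the learner earns at most $\mathbf E\max_wJ(w;\bar Z)$ on average. Also by F1, the average of OPT is $\mathbf E\max_wJ(w;Z)$. Some sign vector has at least the average regret. ■

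Now use the transport model with equal costs, so that $c$ is constant, and let $T=H-Q$. Up to a term with the same mean under $Z$ and $\bar Z$, the objective is

$$\sum_i(Z_i-1)w_i=\int_1^\infty w(\{Z>x\})\,dx-\int_0^1w(\{Z\le x\})\,dx.$$

Its maximum over feasible $w$ is

$$\int_1^\infty W(\{Z>x\})\,dx-\int_0^1\big(T-W(\{Z>x\})\big)^+dx.\tag{12}$$

Indeed, Lemma 3 bounds each integrand. The greedy rule attains all these bounds: withhold as much as possible in decreasing order of $Z_i$, first from all generators with $Z_i>1$, and then only until the total reaches $T$.

Write $g(x)=\mathbf E\,W(S_x)=xH-L(x)$.

**Part (i).** Take $p=8s/5$ and $z=1/p$, so that $z(1-\theta)>1$. The level sets of $Z$ and $\bar Z$ differ only for $x$ between $z(1-\theta)$ and $z(1+\theta)$.

On that range, $\{Z>x\}$ is distributed as $S_{p/2}$. The set $\{\bar Z>x\}$ is distributed as $S_{19p/20}$ below $z$ and as $S_{p/20}$ above $z$. By Lemma 5 and (12), the regret is at least

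$$\theta z\big[2g(p/2)-g(p/20)-g(19p/20)\big]=\theta z\int_0^1\Big(\frac{9p}{20}-\Big|x-\frac p2\Big|\Big)^+L''(x)\,dx.$$

The kernel is at least $p/4$ on $[3p/8,5p/8]=[3s/5,s]$. The regret is thus at least $\frac\theta4\big(L'(s)-L'(3s/5)\big)$.

**Part (ii).** Take $p=0.9$ and $z=1$. Let $S^+$ be the low generators with positive sign, and let $S^{++}$ be the revealed ones among them. They are distributed as $S_{0.45}$ and $S_{0.045}$. Since $T\le H/2$, Lemma 5 and (12) bound the regret below by

$$\theta\,\mathbf E\Big[W(S^+)-\big(H/2-W(S^+)\big)^+-h(S^{++})\Big].$$

On $[0,H]$, the concave function $x-(H/2-x)^+$ lies above its chord $3x/2-H/2$. Moreover, $g(0.45)\ge0.45\,(H-L'(1/2))$. The regret is therefore at least

$$\theta\big(0.13H-0.675L'(1/2)\big)\ge\frac\theta8\big(H-6L'(1/2)\big).$$

Finally, $\theta\ge\theta_0/\sqrt m$. ■

## F PROOF FOR THEOREM 5

It remains to prove (ii). One bus holds a load of $3N/2$ and a backup plant of cost 1 and capacity $3N/2$. Thus (P1) is always feasible.

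Attach $N/n$ identical blocks to this bus. Each block has a source bus with a plant of cost 0 and capacity $n$, and $n$ middle buses. Each middle bus holds one bidder with $B_i=0$, $h_i=1$ and cost 0. It is joined to the source by a line of limit $1/2$ and to the load bus by a line of limit $3/2$. All reactances equal 1.

Let the load bus have phase angle 0 and the source of a block have angle $a$. The flow from the source to middle bus $i$ is $(a-g_i)/2$. The flow from there to the load is $(a+g_i)/2$.

The first limit forces $a\le1+\min_ig_i$. The block's delivery is therefore maximized by $g_i=1-w_i$ and $a=1+\min_ig_i$, and this choice respects all limits. The backup plant supplies the remainder, so each block contributes

$$\frac n2\max_iw_i+\frac12\sum_iw_i$$

to $c(w)$. Hence the hypotheses of (i) hold with $\Lambda=(n+1)/2$.

Apply Lemma 5 with $z=(n+3)/2$ and $p=1/z$. Since $Q=N$, the objective separates over the blocks. Given the low set $S$, each block has a non-negative expected gap by Jensen's inequality.

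Suppose a block has exactly one low generator $i$. This has probability $np(1-p)^{n-1}\ge1/(2e^2)$. Nothing is then withheld from the other generators of the block, and the best gain from withholding $i$ is $(Z_i-z)^+$. Its mean is $\theta z/2$ under $Z$ and $\theta z/20$ under $\bar Z$.

Each block therefore contributes $\gtrsim\theta z\gtrsim n\,\psi(n)$. Summing over the $N/n$ blocks gives regret $\gtrsim N\psi(n)$. ■
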